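# Optimality Functions and Analytic Sets: Existence of Stationary Points in Polynomial Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Consistent approximations ensure that cluster points of nearly stationary points are zeros of an optimality function, but they leave open whether that function has a zero. We examine this question for optimal control problems with triangular polynomial dynamics, polynomial cost, rational coefficients, a fixed horizon, controls in a box, and no state or endpoint constraints. Let one coordinate of the initial state vary, the others being rational, and collect the values for which a stationary point exists. We show that the sets obtained in this way are exactly the effectively analytic subsets of the real line. Thus, such a set need not be Borel, and deciding whether a stationary point exists is $\Sigma^1_1$-complete, although every Euler discretization has one. The main step is a polynomial construction, with two additional controls, that turns exact reachability of a target into stationarity and creates no other stationary points.

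**Keywords** optimality functions, consistent approximations, optimal control, analytic sets, undecidability

**Mathematics Subject Classification** 49K15 · 49M25 · 03D35 · 03E15

## 1 Introduction

It has been understood since the examples of Bolza and Young [19] that an optimal control problem need not have an optimal solution. Numerical methods aim for less. In Polak's theory of consistent approximations [12, 13], a method is judged by whether its cluster points are *stationary*, i.e., zeros of an optimality function. Such points can exist in the absence of optimal ones, as they do in Bolza's example.

Royset and Wets [16] derive consistency from lopsided convergence and use the same tool to address existence. Their Theorem 5.3 applies the Ky Fan inequality on compact approximating sets and concludes that any cluster point of the resulting sequence is a zero of the limiting optimality function. As they point out, the cluster point must be secured by a separate condition. Their final example is the Euler discretization of an optimal control problem, where the feasible set is not compact. This leads to our question: *for which control problems does the optimality function have a zero?*

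One might expect a simple answer for polynomial data. A polynomial on a compact box in $\mathbb R^n$ always has a stationary point. On all of $\mathbb R^n$ the question is NP-hard [1], but by the Tarski–Seidenberg theorem it is decidable, and the parameters with a positive answer form a semialgebraic set.

In this paper, we determine what replaces the semialgebraic sets for control problems with triangular polynomial dynamics, rational data, and box constraints on the control. The answer is the class of all effectively analytic sets (Theorem 4.1). Hence, no criterion that is Borel in the initial state can be both necessary and sufficient for the existence of a stationary point. It also follows that some problems in this class have stationary points to which no computable sequence of step controls converges.

The difficulty is that stationarity is a weak requirement. If one encodes a hard question in a constraint and penalizes its violation, then one must expect stationary points at which the constraint is still violated. Theorem 3.1 removes all of these while keeping the data polynomial.

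Several earlier results bear on the question. Convex velocity sets yield optimal controls [7], and Ekeland's principle yields nearly stationary ones [6]. The possible lack of cluster points motivated the use of relaxed controls in [18]. Coron, Deng, and Zhang [5] study a Palais–Smale type condition and exhibit a problem without optimal solutions in which exactly one control satisfies the maximum principle. Shkarin [17] shows that Rolle's theorem fails for a polynomial on a Hilbert ball, where there are no pointwise bounds. Bounded-time reachability is undecidable for certain hybrid automata [4], and discontinuous systems that take infinitely many steps in finite time reach into the arithmetical and hyperarithmetical hierarchies [2, 3]. None of these works determines the complexity of the existence of stationary controls.

We borrow the compression of time from [2, 3] and the combination of Diophantine equations with trigonometric tests of integrality from Richardson [14]. Our clock is a time-reversed variant of Fuller's problem [8]. The use of equations that can hold only on average goes back to the examples in [19].

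Section 2 describes the problems and their optimality functions. Section 3 converts reachability into stationarity, Section 4 proves the characterization, and Section 5 gives consequences for existence criteria and algorithms.

## 2 Polynomial Problems: Definitions and Approximations

We write $\mathbb N:=\{1,2,\dots\}$ and identify controls that agree almost everywhere (a.e.).

**Definition 2.1 (polynomial problem)** A *polynomial system* on an interval $[t_0,t_1]$ with rational endpoints is a system
$$\dot x=g(x,u),\qquad x(t_0)=\xi\in\mathbb R^n,\qquad u(t)\in C,$$
where $C\subset\mathbb R^m$ is a compact box with rational vertices and $g$ is a polynomial map with rational coefficients that is *triangular*: each $g_j$ depends only on $u$ and $x_1,\dots,x_{j-1}$. A *polynomial problem* consists of minimizing
$$f(u)=\varphi(x(t_1))+\int_{t_0}^{t_1}\ell(x(t),u(t))\,dt$$
over the set $U$ of measurable $u:[t_0,t_1]\to C$, where $\varphi$ and $\ell$ are polynomials with rational coefficients. A *polynomial family* $\{\mathrm P_\gamma\}_{\gamma\in\mathbb R}$ is obtained by setting one coordinate of $\xi$ equal to $\gamma$ and fixing the others at rational values.

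The states of a triangular system are obtained by successive integration. They are therefore bounded uniformly in $u$, as are their Euler approximations, and the data can be modified outside a ball to meet the Lipschitz assumptions of [13]. One can also absorb $\ell$ into an additional state and rescale time. We are thus in the setting of [16, Example 5.2], except that the initial state is fixed. Free initial states are treated in §3.3.

We equip $U$ with the $L^2$ metric, under which it is complete. With $H:=\ell+\langle p,g\rangle$ and the adjoint equation
$$-\dot p=\nabla_xH(x,p,u),\qquad p(t_1)=\nabla\varphi(x(t_1)),$$
the gradient is $\nabla f(u)(t)=\nabla_uH(x(t),p(t),u(t))$. It is continuous from $U$ to $L^2$; see [13, Corollary 5.6.9]. The optimality function is
$$\theta(u):=\min_{\bar u\in U}F(u,\bar u),\qquad F(u,\bar u):=\langle\nabla f(u),\bar u-u\rangle+\tfrac12\|\bar u-u\|^2,$$
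and $u$ is *stationary* if $\theta(u)=0$. Since $U$ is convex, this means that $\langle\nabla f(u),\bar u-u\rangle\ge0$ for all $\bar u\in U$ or, equivalently, that for a.e. $t$,
$$\langle\nabla f(u)(t),e-u(t)\rangle\ge0\quad\text{for all }e\in C. \tag{1}$$
Because $C$ is a box, (1) applies to each component of the control separately.

**Example 2.1 (Bolza's problem)** Let $\dot x=u\in[-1,1]$, $x(0)=0$, and $f(u)=\int_0^1 (x^2+(u^2-1)^2)\,dt$. The infimum is zero and is not attained. Still, $u=0$ is stationary.

Let $U^\nu\subset U$ consist of the controls that are constant on each of $\nu$ equal subintervals, and let $f^\nu$ be the Euler approximation of $f$. Define $F^\nu$ and $\theta^\nu$ as above with $(f^\nu,U^\nu)$ in place of $(f,U)$. By [13, Theorem 4.3.2], $\|\nabla f^\nu-\nabla f\|=O(1/\nu)$ uniformly on $U^\nu$.

We call $\{u^\nu\}_{\nu\in\mathbb N}$ a *run* if $u^\nu\in U^\nu$ and $\theta^\nu(u^\nu)\to0$. These are the sequences that the algorithm in [16, §3.3] can generate. Runs always exist, because $f^\nu$ has a minimizer on the compact set $U^\nu$. The next fact is essentially contained in [16, Theorems 3.3 and 5.2].

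**Proposition 2.1 (limits of runs)** *For a polynomial problem, every cluster point of a run is stationary, and every stationary point is the limit of a run.*

*Proof.* Suppose that $u^\nu\in U^\nu$ and $u^\nu\to u$, possibly along a subsequence. Then the expression defining $F^\nu(u^\nu,\cdot)$ converges to $F(u,\cdot)$ uniformly on $U$. Every control is the limit of its averages over the subintervals, and these belong to $U^\nu$. Hence, $\theta^\nu(u^\nu)\to\theta(u)$, which gives both claims. □

Thus, a stationary point exists if and only if some run has a cluster point.

## 3 Reachability as Stationarity

Throughout this section, $T:=15/2$ and the horizon is $[-1,T]$. For $k=0,1,\dots$, let
$$\tau_k:=5^{-k}T,\qquad I_k:=\,]\tau_{k+1},\tau_k[.$$
We call $I_k$ even or odd according to the parity of $k$.

### 3.1 A Clock

We first generate a signal with infinitely many switches from a convex problem. Consider
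$$\dot c_2=v\in[-1,1],\qquad \dot c_1=26c_2,\qquad c(-1)=0, \tag{2}$$
with cost
$$J(v):=\int_{-1}^T(21c_1^2+408c_2^4)\,dt-16500\,c_1(T).$$
The coefficients are chosen to make the switching times rational. Let $v^*:=0$ on $[-1,0]$ and $v^*:=(-1)^k$ on $I_k$, and set
$$\kappa:=(1+v)(7c_1-66c_2^2).$$

**Lemma 3.1 (clock)** *The control $v^*$ minimizes $J$ and is its only stationary point. Along $v^*$, the function $\kappa$ vanishes on $[-1,0]$ and on the odd intervals. On each even interval, it is nonzero a.e. and has integral zero.*

*Proof.* The adjoint equations are
$$\dot p_1=-42c_1,\qquad \dot p_2=-26p_1-1632c_2^3,\qquad p(T)=(-16500,0),$$
and $\nabla J(v)=p_2$. On $[\tau_1,\tau_0]$, put $s:=t-5/2\in[-1,5]$ and
$$c_2=s,\qquad c_1=13s^2-25,\qquad p_1=-182s^3+1050s+1000,$$
$$p_2=25(31s^4-546s^2-1040s-525)=25(s+1)(s-5)\big(31(s+2)^2-19\big).$$
These functions satisfy the state and adjoint differential equations with $v=1$, and $p_2<0$ on $I_0$. The vector $(c_2,c_1,p_1,p_2)$ equals $(-1,-12,132,0)$ at $\tau_1$ and $(5,300,-16500,0)$ at $\tau_0$. Therefore, the rule
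$$(c_2,c_1,p_1,p_2)(t/5):=-\big(c_2/5,\;c_1/5^2,\;p_1/5^3,\;p_2/5^4\big)(t)$$
extends it continuously to $]0,T]$. The rule preserves the differential equations when the sign of $v$ is reversed. The vector tends to zero as $t\searrow0$, and we extend it by zero to $[-1,0]$.

We have thus obtained the state and adjoint of $v^*$. Since $p_2v^*=-|p_2|$, condition (1) holds. The map $v\mapsto c_1$ is linear and injective, so $J$ is strictly convex, and the first claim follows.

On $I_0$, we have $\kappa=50(s^2-7)$, whose integral over $[-1,5]$ is zero. The identity $\kappa(t/25)=\kappa(t)/625$ covers the other even intervals. Finally, $v^*=-1$ on the odd intervals and $c=0$ on $[-1,0]$. □

### 3.2 The Main Construction

Suppose that we are given a polynomial system $\dot x=g(x,w)$, $x(-1)=\xi$, $w(t)\in W$, on $[-1,0]$ and a polynomial $\psi$ with rational coefficients. We say that a control *reaches the target* if $\psi(x(0))=0$.

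We define a problem on $[-1,T]$ with controls $(u,v,w)\in[-1,1]^2\times W$. Its dynamics consist of (2) and
$$
\begin{aligned}
&\dot x=(1-v^2)\,g(x,w),\\
&\dot y_1=\kappa u,\qquad \dot y_2=\kappa y_1,\qquad \dot y_3=\kappa(2u^2-1),\\
&\dot a=\psi(x)^2|y|^2,\qquad \dot z=(1-v)a^2,
\end{aligned}\tag{3}
$$
where $x(-1)=\xi$ and the other states start at zero. With
$$D:=z^4+(z^2-y_2)^2+z^2y_1^2,\qquad E:=2z^2(z^2-y_2),\qquad R:=z(Du-E),$$
the cost is
$$f(u,v,w):=J(v)+\int_{-1}^TR^2\,dt. \tag{4}$$
This is a polynomial problem. We note that $|E|\le D$ and $D\ge z^4$, and that $z$ is nondecreasing for every control.

The construction sets two effects against each other. If the target is missed, then $z$ becomes positive immediately after time zero, whatever the control $u$. Once $z$ is positive, stationarity imposes the feedback $u=E/D$, and under this feedback $z$ cannot have left zero.

**Theorem 3.1 (reachability as stationarity)** *A control $(u,v,w)$ is stationary for the problem (2)–(4) if and only if $v=v^*$ and the restriction of $w$ to $[-1,0]$ reaches the target. Every stationary point is a global minimizer. The optimal value is $J(v^*)$ whether or not the target can be reached.*

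*Proof.* If $v=v^*$, then $x$ follows the given system on $[-1,0]$ and is constant afterwards, while $y$, $a$, and $z$ vanish on $[-1,0]$. If in addition $\psi(x(0))=0$, then $a$, $z$, and $R$ vanish throughout. Since $f\ge J(v^*)$ for all controls, such a control is a global minimizer and hence stationary.

For the optimal value, take $v=v^*$, any $w$, and $u(t)=\cos jt$. As $j\to\infty$, both $u$ and $2u^2-1$ tend weakly to zero. Hence, $y$, $a$, $z$, and $R$ tend uniformly to zero, and $f\to J(v^*)$.

It remains to prove necessity. Let $(u,v,w)$ be stationary.

*Step 1: $R=0$ a.e.* Let $q=(q_1,\dots,q_5)$ be the part of the adjoint that corresponds to $Y:=(y_1,y_2,y_3,a,z)$. Neither $J$ nor the equations for $c$ and $x$ involve $Y$. Thus,
$$-\dot q=B(t)q+2R\,\nabla_YR,\qquad q(T)=0, \tag{5}$$
where $B$ and $\nabla_YR$ are bounded along the trajectory. The $u$-component of the gradient is
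$$\Gamma=2zDR+\kappa(q_1+4uq_3).$$
Where $z>0$, the value $E/D$ belongs to $[-1,1]$, and $E/D-u=-R/(zD)$. Condition (1) therefore gives $\Gamma R\le0$ and, consequently,
$$|R|\le\frac{|\kappa|\,|q_1+4uq_3|}{2z^5}\quad\text{a.e. on }\{z>0\}. \tag{6}$$
Fix $\bar t$ with $z(\bar t)>0$. On $[\bar t,T]$ we have $z\ge z(\bar t)$, so (5) and (6) imply $|\dot q|\le K|q|$ for some constant $K$. By Gronwall's inequality, $q=0$ on $[\bar t,T]$, and then $R=0$ a.e. there by (6). Since $\bar t$ is arbitrary and $R=0$ wherever $z=0$, the claim follows.

*Step 2: $v=v^*$.* Because $R=0$ a.e., the gradient of $\int R^2dt$ vanishes. Hence, $v$ is stationary for $J$, and Lemma 3.1 gives $v=v^*$. In particular, $\psi(x)^2$ equals a constant $\beta$ on $[0,T]$. Suppose, for the sake of a contradiction, that $\beta>0$.

*Step 3: $z>0$ on $]0,T]$.* If $a(t)=0$ for some $t>0$, then $y=0$ on $[0,t]$. This interval contains an even interval, on which $\kappa\ne0$ a.e. There, (3) gives both $u=0$ and $2u^2=1$ a.e., which is impossible. Thus, $a>0$ on $]0,T]$. Every interval $]0,t[$ also contains an odd interval, on which $\dot z=2a^2>0$. The claim follows, and Step 1 yields $u=E/D$ a.e. on $]0,T]$.

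*Step 4: $z=0$ on $[0,T]$.* On an even interval $I_k$, the state $z$ is a positive constant and
$$\dot y=\kappa(t)Z(y),\qquad Z(y):=\big(E/D,\;y_1,\;2(E/D)^2-1\big).$$
The vector field $Z$ is smooth on $\mathbb R^3$ and has linear growth, so it has a complete flow $\Phi$. By uniqueness,
$$y(t)=\Phi_{s(t)}\big(y(\tau_{k+1})\big),\qquad s(t):=\int_{\tau_{k+1}}^t\kappa .$$
Lemma 3.1 gives $s(\tau_k)=0$, and therefore $y(\tau_k)=y(\tau_{k+1})$. On odd intervals, $y$ is constant. Consequently, $y(\tau_k)$ is independent of $k$. Since $\tau_k\to0$, it equals $y(0)=0$.

It follows that $y=0$ on the odd intervals and $y(t)=\Phi_{s(t)}(0)$ on the even ones. Moreover,
$$\Phi_s(0)=\Big(z\sin\frac sz,\;\;z^2\Big(1-\cos\frac sz\Big),\;\;\frac z2\sin\frac{2s}z\Big),$$
because $D=2z^4$ and $E/D=\cos(s/z)$ along this curve. Thus, $|y|^2\le\frac54z^2+4z^4$ on $[0,T]$. As $a$ and $z$ are bounded and nonnegative, there is a constant $K'$ such that
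$$\dot a+\dot z\le\beta\big(\tfrac54z^2+4z^4\big)+2a^2\le K'(a+z)\quad\text{a.e. on }[0,T].$$
Since $a(0)=z(0)=0$, Gronwall's inequality gives $z=0$. This contradicts Step 3. Hence, $\beta=0$ and the target is reached. □

**Example 3.1 (no stationary point)** Omit $x$ and $w$, and let $\psi=1$. We obtain a polynomial problem with seven states, two controls, and no stationary point. The sets $U^\nu$ are convex and compact and the approximations are consistent, but by Proposition 2.1 no run has a cluster point.

**Example 3.2 (no mountain pass)** Let $\dot x=w\in[-1,1]$, $\xi=0$, and $\psi(x)=x^2-1$. The global minimizers of (4) form two convex sets at positive distance, corresponding to $w=1$ and $w=-1$ on $[-1,0]$. There are no other stationary points.

### 3.3 Free Initial States

In [16, Example 5.2], the initial state is a decision variable, and stationarity also requires the gradient with respect to it to vanish. Nonexistence is then trivial if the cost is, say, a coordinate of the initial state. We show that the construction can be carried out with a cost that is coercive in the initial state.

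Let the vector $\omega$ of initial values in (2) and (3) be free, and let $\omega_0$ be the value prescribed above. Add two controls $\mu_\pm\in[0,1]$, set $m_\pm:=(1+z^2)\mu_\pm$, and replace (4) by
$$|\omega-\omega_0|^2+J(\omega,v)+\int_{-1}^TL\,dt,\qquad L:=(m_+-m_--z)^2+2m_+m_-+m_+^2R^2. \tag{7}$$
Here, $J(\omega,v)$ is the clock cost when $c(-1)$ is taken from $\omega$.

**Proposition 3.1 (free initial state)** *The cost (7) is at least $J(v^*)+|\omega-\omega_0|^2$. It has a stationary point if and only if some control of the given system reaches the target.*

*Proof.* The adjoint in Lemma 3.1 vanishes at $t=-1$. Thus, $(\omega_0,v^*)$ minimizes the convex function $J(\omega,v)$, and the bound follows from $L\ge0$. If the target can be reached, then the value $J(v^*)$ is attained with $\omega=\omega_0$ and $\mu_\pm=0$.

Conversely, consider a stationary point. The controls $\mu_\pm$ do not enter the dynamics, so they minimize pointwise the convex quadratic
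$$L=m_+^2(1+R^2)-2zm_++(m_-+z)^2 .$$
Where $z\le0$, this gives $m_+=0$, $m_-=-z$, and $L=0$. Where $z>0$, it gives $\mu_-=0$, $m_+=z/(1+R^2)$, and $\partial L/\partial m_+=0$. There, we have
$$\nabla_YL=2m_+^2R\,\nabla_YR+2m_+R^2\,\nabla_Yz,\qquad \partial_uL=2m_+^2zDR .$$
Hence, $|\nabla_YL|$ is bounded by a multiple of $|R|$, and (6) holds with $m_+^2z^5$ in place of $z^5$. The argument of Step 1 shows that $R=0$ a.e. on $\{z>0\}$, so that $L=0$ a.e.

Since $L$ is nonnegative for all states, we get $\nabla_YL=0$ a.e. The integral in (7) therefore contributes nothing to the gradient with respect to $(\omega,v)$. The remaining terms are strictly convex in $(\omega,v)$, which forces $\omega=\omega_0$ and $v=v^*$. Steps 3 and 4 now apply unchanged. □

## 4 Effectively Analytic Sets

For a finite sequence $\sigma$ of positive integers, let $[\sigma]\subset\mathbb N^{\mathbb N}$ be the set of its infinite extensions. By a *rational interval* we mean a bounded open interval, possibly empty, that is given by rational endpoints.

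**Definition 4.1 (effectively analytic set)** A set $A\subset\mathbb R$ is *effectively analytic* if there is a computable sequence of rational intervals $O_k$ and finite sequences $\sigma_k$ such that
$$\gamma\in A\iff\text{there is }b\in\mathbb N^{\mathbb N}\text{ with }(\gamma,b)\notin\bigcup_kO_k\times[\sigma_k].$$

This is the lightface class $\Sigma^1_1$; see [11, Chapter 3]. Without the word "computable," the definition gives the classical analytic sets.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [10]: every computably enumerable subset of $\mathbb N^k$ is the projection onto the first $k$ coordinates of a set $\{n\in\mathbb N^d:P(n)=0\}$, where $P$ is a polynomial with integer coefficients.

**Proposition 4.1 (analytic sets through reachability)** *Let $A\subset\mathbb R$ be effectively analytic. Then, there is a polynomial system on $[-1,0]$, with one initial coordinate equal to $\gamma$ and the others rational, and a state coordinate $r$ such that $r(0)=0$ for some control if and only if $\gamma\in A$.*

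*Proof. Step 1: a chain of Diophantine conditions.* Choose a computable, strictly increasing sequence of integers $l_k$, with $l_k$ at least the length of $\sigma_k$. For a finite sequence $\sigma$, let $O(\sigma):=O_k$ if $\sigma$ has length $l_k$ and extends $\sigma_k$, and let $O(\sigma):=\emptyset$ otherwise. Then, $\gamma\in A$ if and only if some $b\in\mathbb N^{\mathbb N}$ has $\gamma\notin O(\sigma)$ for all its initial segments $\sigma$.

Code finite sequences by positive integers, computably and bijectively, with $1$ coding the empty sequence. Let
$$\Pi(\gamma,n):=(n_3\gamma-n_4+n_5)^2-(n_6-1)^2 .$$
Every rational interval equals $\{\gamma:\Pi(\gamma,n)<0\}$ for some $n_3,\dots,n_6\in\mathbb N$. Consider the set of $n\in\mathbb N^6$ such that $n_2$ codes a one-term extension of the sequence $\sigma$ coded by $n_1$, and $O(\sigma)=\{\gamma:\Pi(\gamma,n)<0\}$. This set is decidable, so it is the projection of the zeros in $\mathbb N^d$ of an integer polynomial $P$. Hence, $\gamma\in A$ if and only if there are $n^0,n^1,\ldots\in\mathbb N^d$ with
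$$n^0_1=1,\qquad n^{k+1}_1=n^k_2,\qquad P(n^k)=0,\qquad \Pi(\gamma,n^k)\ge0\quad\text{for all }k\ge0. \tag{8}$$

We store integers through their reciprocals $\alpha\in[0,1]^d$. With $1/\alpha$ taken componentwise, the expressions
$$\hat P(\alpha):=(\alpha_1\cdots\alpha_d)^{\deg P}P(1/\alpha),\qquad \hat\Pi(\gamma,\alpha):=(\alpha_3\alpha_4\alpha_5\alpha_6)^2\,\Pi(\gamma,1/\alpha)$$
are integer polynomials. On $[0,1]^d$, we have $\hat\Pi\le(|\gamma|+1)^2\le2(1+\gamma^2)$.

*Step 2: a differential relation on a half-line.* Consider locally Lipschitz curves
$$X=(\zeta,\eta,\alpha):[0,\infty[\,\to\mathbb C\times\mathbb C^d\times[0,1]^d,\qquad X(0)=X_0:=(1,0,(1,\dots,1)),$$
such that all real coordinates of $X$ and $X'$ lie in $[-1,1]$ a.e., together with measurable $\lambda:[0,\infty[\,\to[0,1]^3$. We require that $\zeta'=i\zeta$, so that $\zeta(s)=e^{is}$. On phase $j$, by which we mean the interval $]j\pi/2,(j+1)\pi/2[$, we further require the following a.e.:

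- if $j\equiv0 \pmod 4$, then $\eta=0$ and $\alpha_1'=0$;
- if $j\equiv2 \pmod 4$, then $\eta=0$ and $\alpha_2'=0$;
- if $j$ is odd, then $\alpha'=0$, $\ \hat\Pi(\gamma,\alpha)=2(1+\gamma^2)\lambda_3$, and
$$|\eta_l'|^2=1,\qquad \alpha_l(\eta_l'-1)=4i\eta_l,\qquad l=1,\dots,d; \tag{9}$$
- if $j\equiv1\pmod 4$, then $\hat P(\alpha)=0$;
- if $j\equiv3\pmod 4$, then $\hat P(\alpha_2,\alpha_1,\alpha_3,\dots,\alpha_d)=0$.

We claim that these requirements can be met if and only if $\gamma\in A$.

Suppose that they are met. On an odd phase $j$, the vector $\alpha$ is constant and, by continuity, $\eta$ vanishes at both ends. If $\alpha_l=0$, then (9) gives $\eta_l=0$ throughout the phase, contradicting $|\eta_l'|=1$. Thus, $\alpha_l>0$ and
$$\eta_l(s)=\frac{\alpha_l}{4i}\Big(e^{4i(s-j\pi/2)/\alpha_l}-1\Big). \tag{10}$$
Since $\eta_l$ vanishes at the right end, $1/\alpha_l\in\mathbb N$. Let $n^k$ be the value of $1/\alpha$ on phase $2k+1$, with the first two entries interchanged when $k$ is odd. The odd phases give $P(n^k)=0$ and $\Pi(\gamma,n^k)\ge0$. The even phases give $n_1^0=1$ and $n_1^{k+1}=n_2^k$. Hence, (8) holds.

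Conversely, a sequence satisfying (8) prescribes $\alpha$ on the odd phases by the same rule. There, we define $\eta$ by (10) and set $\lambda_3:=\hat\Pi/(2+2\gamma^2)\in[0,1]$. On the even phases, we set $\eta:=0$ and $\lambda_3:=0$ and interpolate $\alpha$ linearly. As $\pi/2>1$, all bounds hold. The claim follows.

We next express the requirements by a single equation. For $j=0,\dots,3$, let $G_j$ be the sum of the squared moduli of the residuals of the equations imposed on phase $j$. Let $\varepsilon_j$ and $\delta_j$ be the signs of $\cos s$ and $\sin s$ on that phase, and set
$$G(\gamma,X,X',\lambda):=|\zeta'-i\zeta|^2+\sum_{j=0}^3(\lambda_1+\varepsilon_j\operatorname{Re}\zeta)^2(\lambda_2+\delta_j\operatorname{Im}\zeta)^2\,G_j .$$
This is a nonnegative integer polynomial in the real coordinates of its arguments. If $G=0$ a.e., then $\zeta(s)=e^{is}$ and the factor in front of $G_j$ is positive on all phases congruent to $j$, so the requirements hold. If they hold, then $G=0$ a.e. with $\lambda_1:=|\cos s|$ and $\lambda_2:=|\sin s|$.

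*Step 3: compression of time.* We now regard $(X,V,\lambda)$ as a control on $[-1,0]$, with $V$ in the role of $X'$ and with values in the box given by the bounds in Step 2. Consider the triangular system
$$\dot\gamma=0,\qquad\dot\rho=-1,\qquad\dot\chi=V-X,\qquad\dot r=|\chi-\rho X|^2+G(\gamma,X,V,\lambda),$$
with initial state $(\gamma,1,X_0,0)$. Then, $\rho(t)=-t$, and $r(0)=0$ if and only if $\chi=\rho X$ and $G=0$ a.e.

If $r(0)=0$, then $\hat X(s):=e^s\chi(-e^{-s})$ is locally Lipschitz, starts at $X_0$, and satisfies $\hat X(s)=X(-e^{-s})$ and $\hat X'(s)=V(-e^{-s})$ a.e. It is therefore a curve as in Step 2. Conversely, given such a curve $\hat X$ and its function $\lambda$, evaluate $(\hat X,\hat X',\lambda)$ at $s=-\log(-t)$. The resulting control has $\chi(t)=-t\hat X(s)$ and $r(0)=0$. □

**Theorem 4.1 (existence of stationary points)** *For a set $A\subset\mathbb R$, the following are equivalent:*

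*(i) there is a polynomial family $\{\mathrm P_\gamma\}_{\gamma\in\mathbb R}$ with $A=\{\gamma:\mathrm P_\gamma\text{ has a stationary point}\}$;*

*(ii) $A$ is effectively analytic.*

*In that case, the family can be chosen so that all stationary points are global minimizers and the optimal value does not depend on $\gamma$.*

*Proof.* If (ii) holds, then we apply Theorem 3.1 to the system of Proposition 4.1, with $\psi=r$. This gives (i) and the last assertion.

Suppose that (i) holds, and let $f_\gamma$ be the cost of $\mathrm P_\gamma$. Let $u_1,u_2,\dots$ be a computable enumeration of the step controls in $U$ with rational breakpoints and values. They are dense in $U$. By successive integration, $f_\gamma(u_k+h(u_j-u_k))$ is a polynomial in $(\gamma,h)$ whose rational coefficients can be computed from $(k,j)$. Differentiating at $h=0$ shows that
$$\Delta(\gamma,k,j):=\langle\nabla f_\gamma(u_k),u_j-u_k\rangle$$
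is a polynomial in $\gamma$ with the same property.

We claim that $\mathrm P_\gamma$ has a stationary point if and only if some $b\in\mathbb N^{\mathbb N}$ satisfies
$$\|u_{b_{k+1}}-u_{b_k}\|^2\le4^{-k}\quad\text{and}\quad\Delta(\gamma,b_k,j)\ge-1/k\qquad\text{for all }k\text{ and all }j\le k. \tag{11}$$
If (11) holds, then $u_{b_k}$ converges to some $u\in U$. Continuity of the gradient gives $\langle\nabla f_\gamma(u),u_j-u\rangle\ge0$ for all $j$, so $u$ is stationary. Conversely, if $u$ is stationary, then (11) holds when each $u_{b_k}$ is chosen sufficiently close to $u$.

Each violation of (11) is a strict polynomial inequality in $\gamma$, with rational coefficients computable from a finite initial segment of $b$. The rational intervals on which such an inequality holds can be enumerated effectively. Thus, the pairs $(\gamma,b)$ that violate (11) form a union as in Definition 4.1. □

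By Proposition 3.1, every effectively analytic set also arises when the initial state is free and the cost is coercive in it. The parameter $\gamma$ then enters through $\omega_0$.

## 5 Consequences for Existence Criteria and Algorithms

We return to the missing cluster point in [16, Theorem 5.3].

**Corollary 5.1 (no Borel criterion)** *There is a polynomial family for which the set of $\gamma$ such that $\mathrm P_\gamma$ has a stationary point, or equivalently such that some run has a cluster point, is not Borel.*

*Proof.* Let $A$ consist of the irrational $\gamma\in\,]0,1[$ whose sequence of partial quotients has an infinite subsequence in which each term divides the next. Lusin [9] proved that $A$ is not Borel. It is defined by an existential quantifier over $\mathbb N^{\mathbb N}$ followed by an arithmetical condition, so it is effectively analytic [11, Chapter 3]. We apply Theorem 4.1 and Proposition 2.1. □

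In particular, existence cannot be characterized by inequalities on the values of $f$, $\theta$, $f^\nu$, and $\theta^\nu$ at rational step controls, combined through countably many limits and quantifiers over the integers.

The effectively analytic subsets of $\mathbb N$ are the $\Sigma^1_1$ sets of recursion theory. They include all *arithmetical* sets, which are those defined from a decidable relation by finitely many quantifiers over the integers. A $\Sigma^1_1$ set is *complete* if every $\Sigma^1_1$ set reduces to it by a computable map. Complete sets exist and are not arithmetical [15, Chapter 16].

**Corollary 5.2 (undecidability)** *Deciding whether a polynomial problem with rational initial state has a stationary point is $\Sigma^1_1$-complete. This remains true within one fixed polynomial family, with $\gamma\in\mathbb N$ as the only input.*

*Proof.* The quantities in (11) are computable uniformly in the problem data, so the decision problem is $\Sigma^1_1$. For hardness, we apply Theorem 4.1 to a complete set $A\subset\mathbb N$. □

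Finally, knowing that a stationary point exists does not make it possible to approach one. We call a sequence of controls *computable* if it has the form $\{u_{b_k}\}_{k\in\mathbb N}$, with $b$ computable and $u_1,u_2,\dots$ as in the proof of Theorem 4.1. No rate of convergence is involved in the next statement.

**Corollary 5.3 (computable runs)** *There is a polynomial problem with rational initial state that has stationary points, but for which no computable sequence that is relatively compact in $L^2$ has a stationary cluster point. In particular, this problem has convergent runs, and none of them is computable.*

*Proof.* Take the family associated with a complete set $A\subset\mathbb N$. Let $A'$ be the set of $\gamma\in\mathbb N$ for which some program computes an infinite sequence $b$ such that

(a) $\{u_{b_k}\}_{k\in\mathbb N}$ is totally bounded, and

(b) for every $l$, there is $k\ge l$ with $\Delta(\gamma,b_k,j)\ge-1/l$ for all $j\le l$.

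This definition uses only quantifiers over the integers, so $A'$ is arithmetical. Condition (a) is equivalent to relative compactness. Given (a), condition (b) is equivalent to the existence of a stationary cluster point, by continuity of the gradient. Hence, $A'\subset A$.

Since $A$ is not arithmetical, there is $\gamma\in A\setminus A'$, and $\mathrm P_\gamma$ has the stated property. The last assertion follows from Proposition 2.1. □

## 6 Conclusions

For control problems with triangular polynomial dynamics, rational data, and controls in a box, stationarity can express exact reachability, and the parameter sets on which the optimality function has a zero are exactly the effectively analytic sets. The existence of a cluster point, which consistent approximations leave as a hypothesis, therefore has no Borel or arithmetical characterization in this class.

These are worst-case results about ordinary controls and the $L^2$ metric. They make no claim about typical problems or about relaxed controls. Our construction uses two controls, and we have not determined whether a polynomial problem with one scalar control always has a stationary point.

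## References

1. Ahmadi, A.A., Zhang, J.: Complexity aspects of local minima and related notions. Advances in Mathematics **397**, 108119 (2022)
2. Asarin, E., Maler, O.: Achilles and the tortoise climbing up the arithmetical hierarchy. J. Computer and System Sciences **57**, 389–398 (1998)
3. Bournez, O.: Achilles and the tortoise climbing up the hyper-arithmetical hierarchy. Theoretical Computer Science **210**, 21–71 (1999)
4. Brihaye, T., Doyen, L., Geeraerts, G., Ouaknine, J., Raskin, J.F., Worrell, J.: On reachability for hybrid automata over bounded time. arXiv:1104.5335 (2011)
5. Coron, J.M., Deng, L., Zhang, X.: A Palais-Smale type condition for optimal control problems. arXiv:2610.13070 (2026)
6. Ekeland, I.: On the variational principle. J. Mathematical Analysis and Applications **47**, 324–353 (1974)
7. Filippov, A.F.: On certain questions in the theory of optimal control. J. SIAM, Series A: Control **1**, 76–84 (1962)
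8. Fuller, A.T.: Relay control systems optimized for various performance criteria. In: Proceedings of the First IFAC Congress, vol. 1, pp. 510–519. Butterworths (1961)
9. Lusin, N.: Sur les ensembles analytiques. Fundamenta Mathematicae **10**, 1–95 (1927)
10. Matiyasevich, Y.V.: Hilbert's Tenth Problem. MIT Press (1993)
11. Moschovakis, Y.N.: Descriptive Set Theory, 2nd edn. American Mathematical Society (2009)
12. Polak, E.: On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems. Mathematical Programming **62**, 385–414 (1993)
13. Polak, E.: Optimization. Algorithms and Consistent Approximations. Springer (1997)
14. Richardson, D.: Some undecidable problems involving elementary functions of a real variable. J. Symbolic Logic **33**, 514–520 (1968)
15. Rogers, H.: Theory of Recursive Functions and Effective Computability. McGraw-Hill (1967)
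16. Royset, J.O., Wets, R.J-B: Optimality functions and lopsided convergence. J. Optimization Theory and Applications **169**, 965–983 (2016)
17. Shkarin, S.A.: On Rolle's theorem in infinite-dimensional Banach spaces. Mathematical Notes **51**, 311–317 (1992)
18. Williamson, L.J., Polak, E.: Relaxed controls and the convergence of optimal control algorithms. SIAM J. Control and Optimization **14**, 737–756 (1976)
19. Young, L.C.: Lectures on the Calculus of Variations and Optimal Control Theory. Saunders (1969)
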